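# A Short Proof of Sign Consistency for Regularization After Marginal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularization after marginal learning (RAM), due to Feng and Yu, sorts predictors by marginal correlation and then solves a sequence of partially penalized Lasso problems. We give a short proof of their sign consistency theorem for the RAM-2 estimator. One standard singular value bound and one deterministic lemma cover all the regularization steps at once, with no enumeration of the possible retention sets. We also show that their companion theorem for the full RAM estimator is false as stated. The same lemma yields a corrected version, with a necessary and sufficient condition.

**Keywords** Independence screening • Lasso • Restricted isometry • Retention • Sign consistency

## 1 Introduction

Many regression problems have far more predictors than observations, and only a few of the predictors matter. A selection method is called sign consistent if it finds those predictors, with the right signs, with probability tending to one.

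The usual tools are penalized estimators such as the Lasso [9], SCAD [4] and the adaptive Lasso [13]. For the Lasso, sign consistency rests on an irrepresentable condition [8, 10, 12], which is hard to meet in ultra-high dimensions. Marginal information can weaken it. Fan and Lv [5] discard predictors that are weakly correlated with the response, while Weng et al. [11] exempt strongly correlated predictors from the penalty. Feng and Yu [6] combine the two ideas in the estimators RAM-2 and RAM. Their Theorem 1, on RAM-2, carries the main argument, and their Theorem 2 extends the claim to RAM.

This paper makes two contributions. First, we prove their Theorem 1 by a much shorter argument, under weaker assumptions than the original proof uses. The screening and retention properties are proved along the way, and the only nontrivial outside result is the classical bound on the singular values of a Gaussian matrix. Second, we give an example that meets every hypothesis of their Theorem 2 and in which RAM fails with probability tending to one. We then determine when RAM does succeed.

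Sections 2 and 3 describe the model, the estimators and the idea of the proof. Section 4 states the results, Sect. 5 presents the counterexample, and Sect. 6 is a brief discussion. The appendix contains the proofs.

## 2 Model Setup and Partial Regularization

### 2.1 Model Setup and Notations

We observe $n$ independent copies of $(x,y)$, where

$$y=x^T\beta+e,\qquad x=(x_1,\dots,x_{p_n})^T\sim N(0,\Sigma),\qquad e\sim N(0,\sigma^2),$$

and $e$ is independent of $x$. Write $X$ for the design matrix and $\varepsilon$ for the vector of errors. We take $\Sigma_{jj}=1$ and $\sigma>0$ fixed, and we put $\beta_j^M=\operatorname{cov}(x_j,y)=(\Sigma\beta)_j$. These are the conventions of [11], on which the proofs in [6] also rely.

Let $S$ be the support of $\beta$, with size $s_n\ge1$, and let $\beta_{\min}=\min_{j\in S}|\beta_j|$. Predictors in $S$ are *signals*, and the others are *noises*. Subscripts by sets denote subvectors and submatrices. Throughout, $p_n\ge 2$ and

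$$\log p_n=O(n^{a_1}),\qquad s_n=O(n^{a_2}),\qquad a_1,a_2>0,\qquad a_1+2a_2<1. \tag{1}$$

"With high probability" means with probability tending to one.

For linear combinations $f,g$ of $x_1,\dots,x_{p_n},e$, let $\langle f,g\rangle=E(fg)$, and let $\langle f,g\rangle_n$ be the average of $fg$ over the sample. The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_n$. The expectation is over a fresh copy of $(x,e)$, so coefficients computed from the data are held fixed. For a subspace $V$ of such combinations, let $\eta(V)$ be the smallest number satisfying

$$|\langle f,g\rangle_n-\langle f,g\rangle|\le\eta(V)\,\|f\|\,\|g\|\qquad\text{for all }f,g\in V. \tag{2}$$

### 2.2 Partial Regularization

Given disjoint index sets $H$ (held without penalty) and $P$ (penalized), and given $\lambda>0$, let $L(H,P,\lambda)$ denote the problem

$$\text{minimize}\quad F(v)=\tfrac12\|y-x^Tv\|_n^2+\lambda\|v_P\|_1\quad\text{over }v\text{ supported on }H\cup P. \tag{3}$$

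## 3 Regularization After Marginal Learning

### 3.1 Algorithm

In this notation, the procedure of [6] is as follows.

**Step 0 (Marginal Learning)** From the sample covariances and variances, compute

$$\hat\beta_j^M=\widehat{\operatorname{cov}}(x_j,y)\big/\widehat{\operatorname{var}}(x_j)^{1/2}. \tag{4}$$

This is the statistic of [6], put on the scale of $\beta_j^M$. For a nonrandom $\gamma_n>0$, the retention set is $\hat{\mathcal R}=\{j:|\hat\beta_j^M|\ge\gamma_n\}$. The remaining indices are split into a noise set $\hat{\mathcal N}$ and an undetermined set $\hat{\mathcal U}$.

**Step 1** Solve $L(\hat{\mathcal R},\hat{\mathcal U},\lambda_n)$. Let $\hat{\mathcal U}_1$ be the set of indices in $\hat{\mathcal U}$ with nonzero coefficients.

**Step 2** Solve $L(\hat{\mathcal R}\cup\hat{\mathcal U}_1,\hat{\mathcal N},\lambda_n^\star)$. Let $\hat{\mathcal N}_1$ be the set of indices in $\hat{\mathcal N}$ with nonzero coefficients.

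**Step 3** Solve $L(\hat{\mathcal U}_1\cup\hat{\mathcal N}_1,\hat{\mathcal R},\lambda_n^{\star\star})$. The solution $\hat\beta$ is the RAM estimator.

RAM-2 skips Step 2 and sets $\hat{\mathcal N}_1=\emptyset$. If an intermediate solution is not unique, any measurable choice may be used.

In [6], an index goes to $\hat{\mathcal N}$ when $|\hat\beta_j^M|\le\tilde\gamma_n$. In the ranked version, it goes there when it falls outside $\mathcal M_\gamma$, the set of indices of the $\lfloor\gamma n\rfloor$ largest $|\hat\beta_j^M|$. Our theorems allow any rule for this split.

### 3.2 Connections to Earlier Proofs

The closest arguments are those of [6] and [11], which make Wainwright's analysis [10] uniform over the possible retention sets. In [6], a restricted solution is written in closed form for each of up to $2^{s_n+z_n}$ configurations, with $z_n$ as in Sect. 4.2. Its dual vector and its estimation error are bounded through conditional Gaussian, chi-square and inverse Wishart tails. The failure probabilities are summed, and the calculation is repeated for the next step.

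We instead control $\eta(V)$ on $p_n$ fixed subspaces. Each is spanned by the error, the signals, the noises that might be retained, and one further predictor. Since (2) holds for all vectors of a subspace, it applies to the residual of a fit however the data chose that fit. The rest of the argument is deterministic.

The ingredients have known sources. Certifying a restricted solution through the optimality conditions is standard [7, 10, 12]. Splitting a noise into its population regression and a remainder appears in [8, 10]. That a near isometry almost preserves orthogonality is basic to Candès and Tao [2], and asking for it only on a fixed support plus a few columns is the weak restricted isometry property of Candès and Plan [1]. Our contribution is to apply this property in the population inner product, with the error as one more column, so that it replaces all the calculations listed above.

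## 4 Asymptotic Analysis

Conditions 1–8 are those of [6], with the same numbering.

### 4.1 Sure Independence Screening Property

**Condition 1** $\beta^T\Sigma\beta=O(1)$.

**Condition 2** $\Lambda_{\max}(\Sigma)=O(n^\tau)$ for some $\tau\ge0$.

**Condition 3** $|\beta_j^M|\ge c|\beta_j|$ for all $j\in S$, with a constant $c>0$.

We say that screening is *sure* if

$$\operatorname{pr}(S\cap\hat{\mathcal N}=\emptyset)\to1. \tag{5}$$

**Proposition 1** *Assume Conditions 1–3 and $\beta_{\min}\ge C'n^{-a_3/2}$, where $C'>0$ and $0<a_3<1-a_1$. Then (5) holds for the ranked rule whenever $\gamma\asymp n^{-\theta}$ with $\theta<1-\tau-a_3$. It also holds for the threshold rule whenever $\tilde\gamma_n=o(n^{-a_3/2})$.*

This property is due to Fan and Lv [5]. Taking $\theta<1-a_3-\max(\tau,a_1)$ gives Corollary 1 of [6]. Theorem 1 of [6] assumes that the screening level is one for which that corollary holds, and so it assumes (5).

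### 4.2 Sign Consistency for RAM-2

Fix $c_1>0$ and $0<\kappa<1/2$. The strong signals and the strong noises are

$$R=\{j\in S:|\beta_j^M|>\gamma_n+c_1n^{-\kappa}\},\qquad Z=\{j\notin S:|\beta_j^M|\ge\gamma_n-c_1n^{-\kappa}\}.$$

Let $z_n=|Z|$.

**Condition 4** $\|\Sigma\beta\|_\infty=O(n^{(1-2\kappa)/8})$.

**Condition 5** $\beta_{\min}\ge Cn^{-\delta+a_2/2}$, where $C$ is sufficiently large and $0<\delta<\{1-\max(a_1,a_2)\}/2$.

**Condition 6** $\Lambda_{\min}(\Sigma_{S\cup Z,S\cup Z})\ge C_{\min}>0$.

**Condition 7** $\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le1-\alpha$ for all $j\in Z$, with a constant $\alpha>0$.

**Condition 8** $\|(\Sigma_{QQ}^{-1}\Sigma_{Qj})_{S\setminus R}\|_1\le1-\gamma_1$ whenever $S\subset Q\subset S\cup Z$ and $j\notin Q$, with a constant $\gamma_1>0$.

The proofs in [6] use one more assumption, which is not listed there. They control $\hat{\mathcal R}$ by Proposition 2 of [11], whose failure bound is $O(p_n\exp(-c_2n^{(1-2\kappa)/4}))$. This bound vanishes only if $\log p_n=O(n^{(1-2\kappa)/4})$, and [11] explicitly assumes $a_1<(1-2\kappa)/4$. We state the requirement openly, in a weaker form.

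**Condition 9** *Either* (a) $\log p_n=o(n^{1-2\kappa})$, *or* (b) *Condition 2 holds and* $\log p_n=o(n\gamma_n^2)$.

Part (a) covers every case that the original proof reaches. Part (b) needs no relation between $p_n$ and $\kappa$, and under the hypotheses of [6, Theorem 1] it is automatic when $\gamma_n$ stays bounded away from zero. We make no claim when both parts fail.

**Theorem 1** *Assume Conditions 1 and 5–9 and sure screening (5). If $z_n=O(s_n)$ and $\lambda_n,\lambda_n^{\star\star}\asymp n^{-\delta}$, then the RAM-2 estimator satisfies*

$$\operatorname{pr}\big(\hat\beta\text{ is unique and }\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)\big)\to1.$$

Compared with Theorem 1 of [6], the assumption $z_n/s_n\to0$ is relaxed, and Condition 4 and $s_n\to\infty$ are dropped. When $\hat{\mathcal N}=\emptyset$, RAM-2 is the RAR+ procedure of [11], so the same proof applies to it.

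### 4.3 Sign Consistency for RAM

Theorem 2 of [6] asserts that RAM is sign consistent under Conditions 4–8, without sure screening, when $s_n\to\infty$, $z_n/s_n\to0$ and all three penalties are of order $n^{-\delta}$. Section 5 shows that this is false, even if Conditions 1, 2 and 9 are added. To state what is true, define the events

$$\mathcal B=\{\hat{\mathcal U}_1=S\cap\hat{\mathcal U}\},\qquad \mathcal C=\{\text{the RAM estimator is unique and has the signs of }\beta\}.$$

**Theorem 2** *Assume Conditions 1 and 5–9, $z_n=O(s_n)$ and $\lambda_n,\lambda_n^\star,\lambda_n^{\star\star}\asymp n^{-\delta}$.*

(i) *We have $\operatorname{pr}(\mathcal B\setminus\mathcal C)\to0$. Under sure screening, $\operatorname{pr}(\mathcal B)\to1$ and RAM is sign consistent.*

(ii) *If $\operatorname{var}(x_j\mid x_S)>0$ for every $j\notin S$, then $\operatorname{pr}(\mathcal C\setminus\mathcal B)=0$ for $n>s_n$. In that case RAM is sign consistent if and only if $\operatorname{pr}(\mathcal B)\to1$.*

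Thus Step 2 does retrieve the discarded signals, provided Step 1 made no mistake on $\hat{\mathcal U}$. No later step can correct such a mistake.

## 5 A Counterexample

We hide one signal from marginal learning and let a noise act as its proxy. Signals that are uncorrelated with the response are a familiar obstacle [5], and a similar design is simulated in [11, Scenario 2].

Let $n$ be large, $m=\lceil n^{1/10}\rceil$, $p_n=\lceil\exp(n^{1/10})\rceil$ and $\sigma=1$. With independent standard normal variables $\xi_j$, set

$$x_1=\tfrac45\xi_1+\tfrac35\xi_2,\qquad x_2=\xi_2,\qquad x_3=\tfrac35\xi_1+\tfrac45\xi_3,\qquad x_j=\xi_j\quad(j\ge4),$$

$$y=5x_1-3x_2+m^{-1/2}\sum_{j=4}^{m+3}x_j+e.$$

Since $5x_1-3x_2=4\xi_1$, the marginal coefficients are

$$\beta^M=\big(\tfrac{16}5,\ 0,\ \tfrac{12}5,\ m^{-1/2},\dots,m^{-1/2},\ 0,\dots,0\big)^T.$$

Take $a_1=a_2=1/10$, $\kappa=\delta=1/4$, $c_1=1$ and $\gamma_n=3$. Then $s_n=m+2\to\infty$, $R=\{1\}$ and $Z=\emptyset$. The conditions are checked as follows.

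- Conditions 1, 2 and 4 hold because $\beta^T\Sigma\beta=17$, $\Lambda_{\max}(\Sigma)\le3$ and $\|\Sigma\beta\|_\infty=16/5$.
- Condition 5 holds for every $C$, because $\beta_{\min}\asymp n^{-1/20}$ and $n^{-\delta+a_2/2}=n^{-1/5}$.
- Condition 6 holds with $C_{\min}=2/5$, and Condition 7 is vacuous.
- Condition 8 holds with $\gamma_1=11/20$, because $x_3=\tfrac34x_1-\tfrac9{20}x_2+\tfrac45\xi_3$ and the other noises are independent of $x_S$.
- Condition 9 holds, and so does the stronger restriction $a_1<(1-2\kappa)/4$.

**Proposition 2** *In this model, let $\lambda_n,\lambda_n^\star,\lambda_n^{\star\star}\asymp n^{-1/4}$. Let $\tilde\gamma_n$ be either $1$ or, as suggested in [6], the $n$-th largest of the $|\hat\beta_j^M|$. Then $\operatorname{pr}(\mathcal C)\to0$.*

The gap in [6] is in Step I of the proof of Theorem 2, which reuses the analysis of Step 1 from Theorem 1. That analysis needs every signal to be among the candidate predictors, and this fails once $\hat{\mathcal N}$ contains a signal.

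## 6 Discussion

The regularization steps are governed by one random quantity, the distortion in (2). Further partially penalized fits that meet the hypotheses of Lemma 2 below could therefore be added with no new probability estimate.

The counterexample concerns the order of the steps. A proxy admitted while a signal is missing is never penalized again. When sure screening is in doubt, one can search $\hat{\mathcal U}$ and $\hat{\mathcal N}$ together, as RAR+ does, and Theorem 1 then gives sign consistency.

## Appendix

We use the following result [3, Theorem II.13]. If $G$ is an $n\times d$ matrix of independent standard normal entries and $d\le n$, then for $t>0$, with probability at least $1-2e^{-t^2/2}$, every singular value of $G$ is within $\sqrt d+t$ of $\sqrt n$.

**Lemma 1** *Let $W_1,\dots,W_N$ be nonrandom subspaces of dimension at most $d$, where $d+\log N=o(n)$. Then*

$$\max_k\eta(W_k)=O_p\Big(\sqrt{(d+\log N)/n}\Big).$$

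*The same holds if $\langle\cdot,\cdot\rangle_n$ in (2) is replaced by the sample covariance.*

*Proof* An orthonormal basis of $W_k$, evaluated on the sample, forms a standard Gaussian matrix $G$, and $\eta(W_k)=\|G^TG/n-I\|_2$. Take $t^2=2\log N+2K$ and $\Delta=(\sqrt d+t)/\sqrt n$, where $K>0$ is arbitrary. By a union bound, $\max_k\eta(W_k)\le2\Delta+\Delta^2$ with probability at least $1-2e^{-K}$. The sample covariance matrix of $n$ Gaussian rows has the law of the uncentered one for $n-1$ rows, which gives the last claim. □

From now on, put

$$V_j=\operatorname{span}\big(\{e,x_j\}\cup\{x_k:k\in S\cup Z\}\big),\qquad \eta=\max_{1\le j\le p_n}\eta(V_j).$$

The next lemma is deterministic, so its sets $H$ and $P$ may depend on the data.

**Lemma 2** *Assume Condition 6 and $\eta<1$. Let $H$ and $P$ be disjoint, with $H\subset S\cup Z$ and $S\subset H\cup P$, and put $Q=S\cup H$. Suppose that for some $\nu>0$,*

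$$\|(\Sigma_{QQ}^{-1}\Sigma_{Qj})_{S\cap P}\|_1\le1-\nu\qquad\text{for all }j\in P\setminus S, \tag{6}$$

*and that*

$$\rho:=\frac{\eta\sigma+\lambda\sqrt{s_n/C_{\min}}}{1-\eta}<\sqrt{C_{\min}}\,\beta_{\min},\qquad \eta(\sigma+\rho)<\nu\lambda. \tag{7}$$

*Then $L(H,P,\lambda)$ has a unique solution $b$. It vanishes outside $Q$, and $\operatorname{sign}(b_S)=\operatorname{sign}(\beta_S)$.*

*Proof* For $v$ supported on $Q$, we have $\|x^Tv\|_n^2\ge(1-\eta)C_{\min}\|v\|_2^2$. Hence $F$ has a unique minimizer $b$ among such vectors. Put

$$f=x^T(b-\beta),\qquad r=y-x^Tb=e-f,\qquad g_j=\langle x_j,r\rangle_n.$$

As $Q=H\cup(S\cap P)$, the optimality conditions for $b$ are

$$g_k=0\quad(k\in H),\qquad |g_k|\le\lambda\ \text{ and }\ g_kb_k=\lambda|b_k|\quad(k\in S\cap P). \tag{8}$$

Now $\langle f,e\rangle=0$ and $\|b-\beta\|_2\le\|f\|/\sqrt{C_{\min}}$. So (2) and (8) give

$$(1-\eta)\|f\|^2\le\|f\|_n^2=\langle f,e\rangle_n-(b-\beta)^Tg\le\Big(\eta\sigma+\lambda\sqrt{s_n/C_{\min}}\Big)\|f\|.$$

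Thus $\|f\|\le\rho$. By (7), $\|b-\beta\|_2<\beta_{\min}$, so $b$ has the correct signs on $S$.

Next take $j\in P\setminus S$, and write $x_j=u^Tx_Q+w$ with $u=\Sigma_{QQ}^{-1}\Sigma_{Qj}$. The remainder $w$ has $\|w\|\le1$. It is orthogonal to $x_Q$ and to $e$, so $\langle w,r\rangle=0$. Both $w$ and $r$ lie in $V_j$, and $\|r\|\le\sigma+\rho$. By (2) and (6)–(8),

$$|g_j|\le|u^Tg_Q|+|\langle w,r\rangle_n|\le(1-\nu)\lambda+\eta(\sigma+\rho)<\lambda.$$

Finally, let $v$ be supported on $H\cup P$. Expanding the square and using (8),

$$F(v)-F(b)=\tfrac12\|x^T(v-b)\|_n^2+\sum_{j\in P}\big(\lambda|v_j|-g_jv_j\big).$$

Every term is nonnegative, and the sum is positive unless $v$ vanishes on $P\setminus S$. So every solution is supported on $Q$, and therefore equals $b$. □

***Proof of Theorem 1***

*Step I: Marginal learning.* Apply the sample covariance form of Lemma 1 to the spaces $\operatorname{span}\{x_j,y\}$. Since $\|x_j\|=1$ and $|\beta_j^M|\le\|y\|=O(1)$, we obtain from (4), for any nonrandom nonempty $J$,

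$$\max_{j\in J}|\hat\beta_j^M-\beta_j^M|=O_p\Big(\sqrt{\log(2|J|)/n}\Big). \tag{9}$$

Under Condition 9(a), the maximum over all $j$ is less than $c_1n^{-\kappa}$ with high probability. The definitions of $R$ and $Z$ then give

$$R\subset\hat{\mathcal R}\subset S\cup Z. \tag{10}$$

Under Condition 9(b), we have $n\gamma_n^2\to\infty$, and Conditions 1 and 2 give

$$\sum_j(\beta_j^M)^2\le\Lambda_{\max}(\Sigma)\,\beta^T\Sigma\beta=O(n^\tau). \tag{11}$$

Hence $J=S\cup\{j:|\beta_j^M|\ge\gamma_n/2\}$ has $O(n^{1+\tau})$ elements. By (9), with high probability the errors are less than $c_1n^{-\kappa}$ on $J$ and less than $\gamma_n/2$ everywhere. This again gives (10).

*Step II: One event for all the fits.* Let $\bar a=\max(a_1,a_2)$ and $\nu=\min(\alpha,\gamma_1)$, and let $\lambda$ be any of the tuning parameters. Since $\dim V_j\le s_n+z_n+2$, Lemma 1 gives $\eta=O_p(n^{(\bar a-1)/2})$. From $\delta<(1-\bar a)/2$ and $\bar a+a_2<1$ we get $\eta=o_p(\lambda)$ and $\eta\sqrt{s_n}=o_p(1)$. Therefore

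$$\rho=(1+o_p(1))\,\lambda\sqrt{s_n/C_{\min}},\qquad \eta(\sigma+\rho)=o_p(\lambda).$$

So (7) holds with high probability once the constant $C$ in Condition 5 exceeds the finite number $\limsup_n\lambda\sqrt{s_n}\,n^{\delta-a_2/2}/C_{\min}$.

Let $\mathcal E$ be the event that (10) holds, $\eta<1$, and (7) holds for each tuning parameter. We have shown that $\operatorname{pr}(\mathcal E)\to1$, without using (5).

*Step III: The two fits.* Work on $\mathcal E\cap\{S\cap\hat{\mathcal N}=\emptyset\}$, which has high probability.

In Step 1 of the algorithm, $H=\hat{\mathcal R}$ and $P=\hat{\mathcal U}$, so $S\subset H\cup P$. By (10), $H\subset S\cup Z$ and $S\cap P\subset S\setminus R$. Condition 8 therefore gives (6), and Lemma 2 yields $\hat{\mathcal U}_1=S\cap\hat{\mathcal U}=S\setminus\hat{\mathcal R}$.

In Step 3 we then have $H=S\setminus\hat{\mathcal R}$, $P=\hat{\mathcal R}$ and $Q=S$. By (10), $P\setminus S\subset Z$, so Condition 7 gives (6). Lemma 2 shows that $\hat\beta$ is unique and that $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$. □

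***Proof of Proposition 1*** The bounds (9) and (11) use only Conditions 1 and 2. Put $t=cC'n^{-a_3/2}$, so that $|\beta_j^M|\ge t$ on $S$. As $a_1+a_3<1$, (9) shows that all marginal errors are at most $t/4$ with high probability. Every signal then has $|\hat\beta_j^M|\ge3t/4$, which settles the threshold rule.

Any index with $|\hat\beta_j^M|\ge3t/4$ has $|\beta_j^M|\ge t/2$. By (11), there are $O(n^{\tau+a_3})=o(\gamma n)$ such indices. For large $n$ they all belong to $\mathcal M_\gamma$. □

***Proof of Theorem 2*** (i) Work on $\mathcal E\cap\mathcal B$. In Step 2 of the algorithm, $H=\hat{\mathcal R}\cup(S\cap\hat{\mathcal U})$ and $P=\hat{\mathcal N}$, so $S\subset H\cup P$. By (10), $H\subset S\cup Z$ and $S\cap P\subset S\setminus R$. Condition 8 and Lemma 2 give $\hat{\mathcal N}_1=S\cap\hat{\mathcal N}$.

Step 3 now has $H=S\setminus\hat{\mathcal R}$ and $P=\hat{\mathcal R}$, exactly as in the proof of Theorem 1. Hence $\mathcal E\cap\mathcal B\subset\mathcal C$. Step III of that proof also showed that $\mathcal E\cap\{S\cap\hat{\mathcal N}=\emptyset\}\subset\mathcal B$, which gives the second claim.

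(ii) For $n>s_n$, almost surely $X_S$ has full column rank and $\varepsilon$ is outside its column space. For each fixed $P\subset S$, the problem $L(S\setminus P,P,\lambda_n^{\star\star})$ then has a unique solution. Its residual vector $r_P\in\mathbb R^n$ is nonzero and depends only on $(X_S,\varepsilon)$. Given $(X_S,\varepsilon)$, each column $X^j$ with $j\notin S$ has a density. So almost surely

$$(X^j)^Tr_P\ne0\qquad\text{for all }j\notin S\text{ and all }P\subset S. \tag{12}$$

On $\mathcal C$, the estimator $\hat\beta$ has support $S$. Indices in $\hat{\mathcal U}\setminus\hat{\mathcal U}_1$ are excluded from Step 3, so $S\cap\hat{\mathcal U}\subset\hat{\mathcal U}_1$. Moreover, $\hat\beta$ solves the problem above with $P=S\cap\hat{\mathcal R}$. Any $j\in\hat{\mathcal U}_1\setminus S$ would be unpenalized in Step 3, which forces $(X^j)^Tr_P=0$ and contradicts (12). Thus $\mathcal B$ holds almost surely on $\mathcal C$. Together with (i), this gives the equivalence. □

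***Proof of Proposition 2*** By (9), the marginal errors tend to zero uniformly in probability. So with high probability $\hat{\mathcal R}=\{1\}$ and $3\in\hat{\mathcal U}$ under either rule, and $2\in\hat{\mathcal N}$ when $\tilde\gamma_n=1$.

For the ranked rule, note that $x_2$ and the $x_j$ with $j>m+3$ are independent standard normal variables, jointly independent of $y$. Their marginal statistics are exchangeable, so $\operatorname{pr}(2\notin\hat{\mathcal N})\le n/(p_n-m-2)+o(1)\to0$.

Suppose that these events hold, together with $\mathcal B$ and $\eta\le1/2$. The solution $b$ of Step 1 is then supported on $S\setminus\{2\}$. Put $r=y-x^Tb$ and $w=x_3-\tfrac{12}{25}x_1$. Optimality gives $\langle x_1,r\rangle_n=0$ and $|\langle x_3,r\rangle_n|\le\lambda_n$, so $|\langle w,r\rangle_n|\le\lambda_n$. On the other hand, $w$ is orthogonal to $x_j$ for every $j\in S\setminus\{2\}$, whence

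$$\langle w,r\rangle=\langle w,y\rangle=\tfrac{12}5-\tfrac{12}{25}\cdot\tfrac{16}5=\tfrac{108}{125}.$$

The variables $w$, $r$ and $y$ lie in $V_3$, and $\|w\|\le1$. From $F(b)\le F(0)$ we get $\|r\|_n\le\|y\|_n$, so (2) gives $\|r\|^2\le3\|y\|^2=54$. Applying (2) to $w$ and $r$ now yields

$$\tfrac{108}{125}\le\lambda_n+8\eta.$$

The right side tends to zero in probability. Hence $\operatorname{pr}(\mathcal B)\to0$. Every noise has conditional variance at least $16/25$ given $x_S$, so Theorem 2(ii) gives $\operatorname{pr}(\mathcal C)\to0$. □
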